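\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\title{Local linear convergence of the directly extended 3-block ADMM with one random block
and applications to DNNSDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

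\begin{abstract}
The directly extended three-block ADMM (alternating direction method of multipliers) with
step-size $\tau=1.618$ can diverge, yet it is a standard solver for doubly nonnegative
semidefinite programs (DNNSDPs). We show that randomness in a single block stabilizes it near a
prescribed solution. One block is polyhedral and one is a general convex function. Both have
smooth proximal mappings at the solution, and their relative position is arbitrary. The third
block is linear on a uniformly random subspace of dimension $m\le\alpha_0n$, where $n$ is the
number of coupling equations and $\alpha_0<3/4$. For $\tau\in(0,13/8]$, with probability tending
to one, a uniform error bound and a local flatness condition on the solution set imply local
linear convergence at a rate independent of $n$. No correction step, strong convexity or
uniqueness is required. The dimension-free estimate can fail if $\tau>7/4$ or if $m/n$ is close
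to one. We verify the hypotheses for DNNSDPs with Gaussian equality constraints and a prescribed
strictly complementary solution with bounded eigenvalue ratios, under a condition that holds for
every zero pattern when the primal matrix has sufficiently low rank.
\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{U}$ be a Euclidean space of dimension $n$. For closed proper convex functions
$F_1,F_2,F_3$ on $\mathbb{U}$ and a vector $c\in\mathbb{U}$, consider
\begin{equation}\label{prob}
 \min\ F_1(u_1)+F_2(u_2)+F_3(u_3)\quad{\rm s.t.}\quad u_1+u_2+u_3=c.
\end{equation}
A constraint $\sum_i\mathcal{A}_i^*x_i=c$ with injective $\mathcal{A}_i^*$ takes this form in the
variables $u_i=\mathcal{A}_i^*x_i$. Our main example is the dual of a DNNSDP. Its three blocks are
a nonnegative matrix, a free vector of equality multipliers, and a positive semidefinite matrix.

\medskip

For $\sigma>0$, the augmented Lagrangian of \eqref{prob} is
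\[
 L_\sigma(u_1,u_2,u_3,z):={\textstyle\sum_i}F_i(u_i)+\big\langle z,{\textstyle\sum_i}u_i-c\big\rangle
 +\frac{\sigma}{2}\big\|{\textstyle\sum_i}u_i-c\big\|^2 .
\]
The direct extension of the ADMM of \cite{GM75,GM76}, called ADMM3d below, minimizes $L_\sigma$ once
in each block and then moves $z$ with step $\tau\sigma$. Wen, Goldfarb and Yin \cite{WGY10} applied it
successfully to DNNSDPs. However, Chen, He, Ye and Yuan \cite{CHYY16} showed that it can diverge with
three linear blocks, and Xu and Wang \cite{XW26} found periodic orbits when one block is the indicator
of an orthant and all coefficient matrices are identities.

\medskip

Convergence can be restored by back substitution \cite{HTY12}, a second update of the linear block
\cite{STY15}, or a small problem-dependent step-size \cite{HL17}. For the unmodified method it is known
when two consecutive blocks are orthogonal \cite{CHYY16}, and under strong convexity of one block
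together with further restrictions \cite{LST15,LMZ18}. A DNNSDP does not in general have these
properties. Local linear convergence under strict complementarity is known for the two-block method
on SDPs without sign constraints \cite{KJY25}. Sun, Luo and Ye \cite{SLY20} observed that the cyclic
method usually converges on Gaussian linear systems, and proved convergence in expectation for a
randomly permuted variant.

\medskip

Our starting point is the work of Shen and Pan \cite{SP15}. They merge the nonnegative block with the
linear block and sweep over the two until an inexactness test is passed. This yields a convergent
method. In their experiments it performs about as well as ADMM3d with $\tau=1.618$, which makes one
sweep and tests nothing. This raises the question of when one sweep is enough. A model in which all
blocks are random cannot answer it for DNNSDPs, since the two cones are fixed and their relative
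position at a solution may be highly structured.

\medskip

In this paper we randomize only the linear block. The other two blocks and their part of the solution
are fixed first, and the range of the linear block is then drawn uniformly among subspaces of dimension
$m\le\alpha_0n$, with $\alpha_0<3/4$. We assume that one fixed block is polyhedral and that the proximal
mappings are smooth at the solution. Theorem \ref{thm-main} shows that, for $\tau\le13/8$ and with
probability tending to one, the linearized iteration has no eigenvalue of modulus at least one outside
any given neighborhood of $1$. Under a uniform error bound and a flatness condition, ADMM3d then
converges locally at a linear rate independent of $n$. The step-sizes include the whole classical
interval $(0,\frac{1+\sqrt5}{2})$. Theorem \ref{thm-neg} shows that upper bounds on both $\tau$ and $m/n$
are needed for such a rate. For DNNSDPs of order $d$, Theorem \ref{thm-dnn} covers in particular every
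prescribed strictly complementary solution with bounded eigenvalue ratios and primal rank $r$, once the
number of Gaussian constraints satisfies $rd+\gamma n\le m\le\alpha_0n$ for a fixed $\gamma>0$.

\medskip

The proof reduces stability to the location of the spectrum of a randomly compressed nonnormal matrix $B$.
A related reduction from ADMM to coordinate descent is used in \cite{SLY20}. The stability region has a
cusp at $1$. The numerical range of $B$ need not fit into it, even when $B$ is a product of two projections,
in which case it is a convex hull of ellipses \cite{Kl14}. Our key estimate, Lemma \ref{lem-key}, shows
that the Rayleigh quotient of $B$ \emph{at its own resolvent} does fit, for all parameters that matter.
To pass from this estimate to the spectrum we use known ideas from free probability: the spectral radius
formula of Haagerup and Larsen \cite{HL00}, its use for computing spectra by Lehner \cite{Le01},
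subordination by fixed points \cite{BB07}, and strong asymptotic freeness \cite{FSW21}.

\medskip

Section \ref{sec2} fixes the model and the random matrix tools. Section \ref{sec3} studies the linearized
iteration, and Section \ref{sec4} proves the convergence theorem and its limitations. DNNSDPs are treated
in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Notations and assumption}\label{sec2}

We identify $\mathbb{U}$ with $\mathbb{R}^n$. Complex inner products are linear in the first argument.
For $n\times n$ matrices, $\|\cdot\|$ is the operator norm, $\tr$ is the \emph{normalized} trace,
$\langle A,B\rangle_2:=\tr(B^*A)$ and $\|A\|_2^2:=\langle A,A\rangle_2$. We put $\|A^{-1}\|=\infty$ if $A$
is singular. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as
$n\to\infty$, uniformly over the deterministic data allowed in the statement.

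A KKT point $(u^*,z^*)$ of \eqref{prob} satisfies $-z^*\in\partial F_i(u_i^*)$ and $\sum_iu_i^*=c$.
Wherever a proximal mapping is continuously differentiable, its Jacobian is symmetric with spectrum in $[0,1]$.

\begin{assumption}\label{ass}
Problem \eqref{prob} has a KKT point $(u^*,z^*)$, and $\prox_{F_i/\sigma}$ is continuously differentiable
near $u_i^*-z^*/\sigma$, with Jacobian $J_i$ at that point. In some order, $J_1,J_2,J_3$ are a deterministic
orthogonal projection, an arbitrary deterministic matrix, and the orthogonal projection $P$ onto a uniformly
random subspace of dimension $m\ge1$.
\end{assumption}

A polyhedral function gives an orthogonal projection. The function equal to $-\langle z^*,\cdot\rangle$ on the
range of an $n\times m$ standard Gaussian matrix, and to $+\infty$ elsewhere, gives $P$. We write $\alpha:=m/n$.

We use the error coordinates $e=(e_0,e_1,e_2,e_3)$, where $e_0=(z-z^*)/\sigma$ and $e_i=u_i-u_i^*$. With all
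sums over $i=1,2,3$, define
\[
 \mathcal{Q}(e):=\sum_i\langle e_i,(I-J_i)e_i\rangle+\Big\|\sum_ie_i\Big\|^2+\sum_i\langle e_0,J_ie_0\rangle,
 \qquad \N:=\{e\mid\mathcal{Q}(e)=0\}.
\]
The KKT point is \emph{$\kappa$-regular} if $\mathcal{Q}(e)\ge\kappa\dist(e,\N)^2$ for all $e$. This is an error
bound for the linearized KKT system. The point is \emph{flat} if every sufficiently small $e\in\N$ represents a
KKT point. Flatness is automatic when $\N=\{0\}$.

\begin{lemma}\label{lem-angle}
For each $\gamma>0$ there is $\theta>0$ with the following property. Let $E$ be a fixed subspace and $E'$ a
uniformly random subspace with $\dim E+\dim E'\le(1-\gamma)n$. Then w.h.p.\
$\|v+v'\|\ge\theta(\|v\|+\|v'\|)$ for all $v\in E$ and $v'\in E'$.
\end{lemma}
\begin{proof}
Write $E'$ as the range of a standard Gaussian matrix $G$. By \cite[Theorem II.13]{DS01}, w.h.p.\
$\|G\|\le3\sqrt n$ and the projection of $G$ onto $E^\perp$ has smallest singular value at least
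$\gamma\sqrt n/4$. Hence $\dist(v',E)\ge\gamma\|v'\|/12$ on $E'$, which gives the claim.
\end{proof}

We also use the strong asymptotic freeness theorem of Fan, Sun and Wang \cite[Section 4.2]{FSW21}. Let $W$ be
an $N\times N$ GOE matrix with off-diagonal variance $1/N$. Let $\mathbf{D}$ be a tuple, of fixed length, of
deterministic complex matrices with uniformly bounded norms, and let $\mathsf{w}$ be a standard semicircular
element free from $\mathbf{D}$. For each self-adjoint $*$-polynomial $\pi$ and each $\varepsilon>0$, almost
surely for large $N$, the spectrum of $\pi(W,\mathbf{D})$ lies within $\varepsilon$ of that of
$\pi(\mathsf{w},\mathbf{D})$. Applying this to $\pi^*\pi$ gives, for every $*$-polynomial $\pi$,
\begin{equation}\label{strong}
 \|\pi(W,\mathbf{D})\|\le\|\pi(\mathsf{w},\mathbf{D})\|+\varepsilon\quad\mbox{w.h.p.}
\end{equation}
The convergence is uniform in $\mathbf{D}$ because it holds along every sequence of such tuples.

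\begin{lemma}\label{lem-free}
Let $K,\eta>0$, $\alpha\le3/4$ and $Y_P:=(P-\alpha I)/(1-\alpha)$. If a deterministic matrix $Y$ satisfies
\[
 \tr Y=0,\qquad\|Y\|\le K,\qquad\frac{\alpha}{1-\alpha}\|Y\|_2^2\le1-\eta,
\]
then w.h.p.\ $\|(I+Y_PY)^{-1}\|\le C$, where $C$ depends only on $K$ and $\eta$.
\end{lemma}
\begin{proof}
First let $a_1,a_2$ be $*$-free elements of trace zero. On the free product Hilbert space, let $\pi_j$ project
onto the words whose first letter comes from the algebra of $a_j$. Then
\[
 a_j=\pi_ja_j(1-\pi_j)+\pi_ja_j\pi_j+(1-\pi_j)a_j\pi_j,
\]
and the three terms have norms at most $\|a_j\|_2$, $\|a_j\|$ and $\|a_j\|_2$. Since $\pi_1\pi_2=0$, a nonzero term
in the expansion of $(a_1a_2)^l$ consists of factors of the first kind, at most one of the second kind, and then
factors of the third kind. This gives the estimate behind the formula of \cite{HL00}:
\begin{equation}\label{haag}
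 \|(a_1a_2)^l\|\le(4l+1)\|a_1\|\,\|a_2\|\,\big(\|a_1\|_2\|a_2\|_2\big)^{l-1}.
\end{equation}

Take $N=n+m$ and $\mathbf{D}=(E,Y\oplus0)$ with $E=I_n\oplus0$. Then $EW(I-E)WE=GG^T\oplus0$ for an $n\times m$
Gaussian matrix $G$. Since $\alpha\le3/4$, its nonzero spectrum lies w.h.p.\ in $[1/200,3]$ by \cite{DS01}. The
same holds for its free counterpart by the Marchenko--Pastur law. Let $\chi$ be continuous, with $\chi(0)=0$ and
$\chi=1$ on this interval. We may take $P$ to be the projection onto $\ran G$, so that $P=\chi(GG^T)$ w.h.p.

In the corner defined by $E$, the element $\chi(E\mathsf{w}(I-E)\mathsf{w}E)$ is a projection of normalized trace
$\alpha$ that is free from $Y$. To see this, replace $(n,m,Y)$ by $(jn,jm,Y\otimes I_j)$, let $j\to\infty$, and use
ordinary asymptotic freeness \cite{MS17}. Note that $\|Y_P\|\le3$ and $\|Y_P\|_2^2=\alpha/(1-\alpha)$. Choose $l$,
depending only on $K$ and $\eta$, so that the right side of \eqref{haag} is at most $1/4$. Polynomial approximation
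of $\chi$ and \eqref{strong} give $\|(Y_PY)^l\|\le1/2$ w.h.p. The Neumann series completes the proof.
\end{proof}

\section{The directly extended ADMM}\label{sec3}

We now state the method and study its derivative at the KKT point.

\bigskip
\noindent
\fbox{\parbox{0.96\textwidth}{{\bf ADMM3d (Directly extended ADMM for (\ref{prob}))}
\begin{description}
\item[(S.0)] Fix $\sigma>0$, $\tau\in(0,2)$ and a starting point $(u^0,z^0)$. Put $k:=0$.
\item[(S.1)] Put $p_0=z^k/\sigma+\sum_iu_i^k-c$. For $i=1,2,3$, compute
\[
 u_i^{k+1}=\prox_{F_i/\sigma}(u_i^k-p_{i-1}),\qquad p_i=p_{i-1}+u_i^{k+1}-u_i^k.
\]
\item[(S.2)] Put $z^{k+1}=z^k+\tau\sigma(\sum_iu_i^{k+1}-c)$.
\item[(S.3)] Increase $k$ by one and return to (S.1).
\end{description}}}
\bigskip

In error coordinates, the derivative $\M:e\mapsto e^+$ of one iteration is given by
\begin{equation}\label{lin}
\begin{gathered}
 p_0=e_0+{\textstyle\sum_i}e_i,\qquad e_i^+=J_i(e_i-p_{i-1}),\\
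 p_i=p_{i-1}+e_i^+-e_i,\qquad e_0^+=e_0+\tau{\textstyle\sum_i}e_i^+ .
\end{gathered}
\end{equation}
Its norm is bounded by an absolute constant. We begin with the eigenvalue $1$.

\begin{lemma}\label{lem-one}
We have $\ker(I-\M)=\N$, and the projection $\Pi$ onto $\N$ along $\ran(I-\M)$ exists and has norm at most $4$.
At a $\kappa$-regular point, $\|(I-\M+\Pi)^{-1}\|$ is bounded in terms of $\tau$ and $\kappa$.
\end{lemma}
\begin{proof}
Let $\Delta=(I-\M)e$. By \eqref{lin}, $\sum_ie_i=\sum_i\Delta_i-\Delta_0/\tau$ and
\[
 (I-J_i)e_i+J_ie_0=\Delta_i-J_i\Big(\sum_{j=1}^3e_j-\sum_{1\le j<i}\Delta_j\Big).
\]
So $\|\Delta\|$ is comparable to $\|\sum_ie_i\|+\sum_i\|(I-J_i)e_i+J_ie_0\|$. Taking the inner product of the
displayed identity with $e_i+e_0$ and summing over $i$, we get the second of the inequalities
\begin{equation}\label{Qbound}
 \|(I-\M)e\|^2\le C_\tau\mathcal{Q}(e),\qquad\mathcal{Q}(e)\le C_\tau\|e\|\,\|(I-\M)e\|.
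\end{equation}
The first follows from the comparability and $0\preceq J_i\preceq I$. Hence $\ker(I-\M)=\N$.

Let $v\in\N$, so that $J_iv_i=v_i$, $J_iv_0=0$ and $\sum_iv_i=0$. Define
\[
 \varphi_v(e):=\langle v_0,e_0\rangle-\sum_{1\le i<j\le3}\langle v_i,e_j\rangle.
\]
In \eqref{lin}, $e_i^+\in\ran J_i$ is orthogonal to $v_0$, so $\langle v_0,\Delta_0\rangle=0$. Also
$p_i=p_3+\sum_{j>i}\Delta_j$ lies in $\ran(I-J_i)$ and is orthogonal to $v_i$. Summing over $i$ gives
$\varphi_v(\Delta)=0$. Therefore
\[
 \tfrac12\|v\|^2\le\|v_0\|^2+\tfrac12{\textstyle\sum_i}\|v_i\|^2=\varphi_v(v+\Delta)\le2\|v\|\,\|v+\Delta\|.
\]
This proves the claims on $\Pi$. For $e\in\ran(I-\M)$ we have $\|e\|\le5\dist(e,\N)$. Regularity and
\eqref{Qbound} then give $\|e\|\le25C_\tau\kappa^{-1}\|(I-\M)e\|$, and the last claim follows.
\end{proof}

For $|w|\le1$ with $w\ne0,1$, define
\[
 T_i(w):=(I-J_i)(I-wJ_i)^{-1},\qquad\zeta(w):=\frac{1+(\tau-1)w}{w(1+\tau-w)}.
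\]
Under Assumption \ref{ass}, the matrices $T_i(w)$ are, in some order, a deterministic orthogonal projection $Q$,
a deterministic normal contraction $T$, and $I-P$.

\begin{lemma}\label{lem-red}
For $|w|\le1$ with $w\ne0,1$, each of the norms $\|(I-w\M)^{-1}\|$ and $\|(\zeta(w)I-(I-P)TQ)^{-1}\|$ is bounded in
terms of the other, $w$ and $\tau$.
\end{lemma}
\begin{proof}
Let $e=w\M e+r$ and $h=\sum_ie_i^+$. From \eqref{lin},
\[
 e_i^+=-J_i(I-wJ_i)^{-1}(p_{i-1}-r_i),\qquad p_i=T_i(w)(p_{i-1}-r_i).
\]
Moreover $p_3=e_0+h$, $p_0=e_0+wh+\sum_ir_i$ and $(1-w)e_0=w\tau h+r_0$. Eliminating $e_0$ and $h$ gives
\[
 p_0-\zeta(w)^{-1}p_3=\frac{1-w}{1+(\tau-1)w}\,r_0+r_1+r_2+r_3.
\]
Write $\zeta=\zeta(w)$. A bound on $(\zeta I-T_3T_2T_1)^{-1}$ thus bounds $p_0$, and then $e$, by a multiple of $\|r\|$.
Taking $r_1=r_2=r_3=0$ and $r_0$ arbitrary proves the converse. The order of the factors is immaterial: transposition
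reverses it because $T_i^T=T_i$, and cyclic shifts are covered by
$(\zeta I-BA)^{-1}=\zeta^{-1}(I+B(\zeta I-AB)^{-1}A)$.
\end{proof}

Since $\M$ is real, it suffices to consider $\im w\ge0$. For $\zeta\in\mathbb{C}$ put
$x:=1-\re\zeta$ and $y:=\max(-\im\zeta,0)$, and define
\begin{align*}
 \Phi(x,y)&:=x(x^2+y^2)-\tfrac{29}{32}(x^2+y^2)^2-\tfrac{13}{8}y^2,\\
 \mathcal{U}&:=\{\zeta\ne1\mid\im\zeta\le0,\ \Phi(x,y)\le0\},\\
 \mathcal{S}&:=\{\zeta\mid\sqrt{22}\,y\le x,\ \ 8y\le11-10x,\ \ 7y^2\le4x^3\}.
\end{align*}

\begin{lemma}\label{lem-sets}
(a) If $\tau\le13/8$, $|w|\le1$, $\im w\ge0$ and $w\ne0,1$, then $\zeta(w)\in\mathcal{U}$.

\noindent
(b) The closed set $\mathcal{S}$ does not meet $\mathcal{U}$.
\end{lemma}
\begin{proof}
(a) Write $(1+w)/(1-w)=a+\ii b$, where $a,b\ge0$. For $o:=1/(1-\zeta(w))$ one computes
\begin{equation}\label{parab}
 \re o=\frac{2+\tau}{4}+\frac{\tau(b^2-a^2)}{4}-\frac a2,\qquad\im o=-\frac{b(1+\tau a)}{2}.
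\end{equation}
Hence $\im\zeta(w)\le0$ and $\re o\le\frac{29}{32}+\frac{13}{8}(\im o)^2$. As $o=1/(x+\ii y)$, this means $\Phi\le0$.

(b) Let $\zeta\in\mathcal{S}$ with $\im\zeta\le0$ and $\zeta\ne1$. Then $0<x\le1.1$. Since
$\frac{29}{32}(\frac{23}{22})^2<1$,
\[
 \Phi\ge x^3-x^4-(\tfrac{13}{8}-x)y^2.
\]
For $x\le1/12$, the bound $7y^2\le4x^3$ gives $\Phi\ge x^3(1-6x)/14>0$. For $1/12\le x\le0.95$, the bound
$22y^2\le x^2$ gives $\Phi/x^2\ge x-x^2-(\frac{13}{8}-x)/22$. This concave function is positive at both endpoints.
For $0.95\le x\le1.1$, the bound $8y\le11-10x$ gives $y^2\le(1.1-x)/4$, and
\[
 \Phi=x^3\big(1-\tfrac{29}{32}x\big)-\big(\tfrac{13}{8}-x+\tfrac{29}{16}x^2+\tfrac{29}{32}y^2\big)y^2
 >\tfrac34(1.1-x)-3y^2\ge0.
\]
So $\zeta\notin\mathcal{U}$ in every case.
\end{proof}

Introduce the quadrant $\mathbb{K}:=\{k\mid\re k\ge1,\ \im k\le0\}$ and the half-disc
\[
 \mathbb{D}:=\{0\}\cup\{1/k\mid k\in\mathbb{K}\}=\{t\mid|t-\tfrac12|\le\tfrac12,\ \im t\ge0\}.
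\]
The nonzero eigenvalues of $T_i(w)$ have reciprocals $1+(1-w)j/(1-j)$ with $j\in[0,1)$. So for $\im w\ge0$ its
spectrum lies in $\mathbb{D}$.

In the rest of this section, $T$ is \emph{any} normal matrix with spectrum in $\mathbb{D}$ and $Q$ is \emph{any}
orthogonal projection. By convexity of $\mathbb{K}$, for each vector $v$ there is $k\in\mathbb{K}$ with
\begin{equation}\label{sector}
 \langle v,Tv\rangle=k\|Tv\|^2,
\end{equation}
and the same holds for matrices $v$ with $\langle\cdot,\cdot\rangle_2$. Put $B:=TQ$ and $H:=QTQ$. The numerical range
of $H$ lies in $\mathbb{D}$. For $\lambda\notin\mathbb{D}$ and $\omega:=1/\lambda$, let
\begin{equation}\label{qdef}
 q_H:=(I-\omega H)^{-1},\qquad q:=(I-\omega B)^{-1}=q_H+\omega(I-Q)TQq_H.
\end{equation}
With respect to $\ran Q\oplus\ker Q$, the first summand is block diagonal and the second is off-diagonal. Hence
$g(\lambda):=\tr(\lambda I-B)^{-1}=\tr(\lambda I-H)^{-1}$. With $R_H:=(\lambda I-H)^{-1}$,
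\begin{equation}\label{gbar}
 \overline{g(\lambda)}=\langle(\lambda I-H)R_H,R_H\rangle_2=(\lambda-h)\|R_H\|_2^2\quad\mbox{for some }h\in\mathbb{D}.
\end{equation}
In particular $g(\lambda)\ne0$. Define
\begin{equation}\label{hat}
 \widehat\alpha(\lambda):=\frac{|\tr q|^2}{\|q\|_2^2},\qquad
 \widehat\zeta(\lambda):=\frac{\langle Bq,q\rangle_2}{\|q\|_2^2}=\lambda-\frac{\widehat\alpha(\lambda)}{g(\lambda)},
\end{equation}
where the last equality uses $Bq=\lambda(q-I)$. The next lemma is the main estimate of the paper.

\begin{lemma}\label{lem-key}
If $\lambda\notin\mathbb{D}$ and $\widehat\alpha(\lambda)\le3/4$, then $\widehat\zeta(\lambda)\in\mathcal{S}$.
\end{lemma}
\begin{proof}
For $f\in[0,1]$ and $s\ge0$, let $\mu=\sqrt{f^2+s}$ and $\mathcal{E}(f,s):=\{z\mid|z|+|z-f|\le\mu\}$. By the
elliptical range theorem \cite[Section 1.3]{HJ91}, this ellipse contains the numerical range of every operator of
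rank at most one with unnormalized trace $f$ and norm at most $\mu$. We first note that
\begin{equation}\label{shadow}
 k\in\mathbb{K},\ kz\in\mathcal{E}(f,s)\ \Longrightarrow\
 \begin{cases}z\in\mathcal{E}(f,s)&\mbox{if }\im z\le0,\\ \re z\in\mathcal{E}(f,s)&\mbox{if }\im z>0.\end{cases}
\end{equation}
By a limit we may assume $s>0$. The ellipse is then given by $\mu|z|-f\re z\le s/2$. If $\im z\le0$, then
$\re(kz)\le\re k\re z$, so $\mu|kz|-f\re(kz)\ge\mu|z|-f\re z$. For the second case put $z'=kz$. Since
$1/k\in\mathbb{D}$,
\[
 \tfrac12(f-\mu)\le\tfrac12(\re z'-|z'|)\le\re z\le|z'|\le\tfrac12(f+\mu).
\]
This proves \eqref{shadow}.

\medskip
\noindent
{\bf Step 1: the two linear inequalities.} Let $\mathcal{C}$ be the convex set defined by $\sqrt{22}\,y\le x$ and
$8y\le11-10x$. It contains $\mathbb{D}$, and we claim that it contains
\[
 \mathcal{E}_f:=\mathcal{E}\big(f,\ f(1-f)^2/(2-f)\big)\quad\mbox{for all }f\in[0,1].
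\]
For $a\le1$, the support function of the ellipse shows that $a\re z+b|\im z|\le1$ on $\mathcal{E}(f,s)$ whenever
$(a^2+b^2)s\le4(1-af)$. For $(a,b)=(1,\sqrt{22})$ this reduces to $23f^2-27f+8\ge0$, which is true. For $(a,b)=(-10,8)$
it reduces to $41f(1-f)^2\le2+19f-10f^2$. If $f\le1/4$, the difference of the two sides is at least $2-22f+61f^2>0$.
If $f\ge1/4$, the left side is at most $164/27$ and the right side is at least $49/8$. The claim follows.

The map $(I-Q)Tq_H:\ran Q\to\ker Q$ has rank at most $\dim\ker Q$. So $\ran Q$ has an orthonormal basis in which at most
$\dim\ker Q$ vectors have nonzero image. Complete it with an orthonormal basis of $\ker Q$, and evaluate the numerator and
denominator of $\widehat\zeta$ in this basis. A basis vector of $\ker Q$ contributes $0$ and $1$, respectively. For a basis
vector $v_0$ of $\ran Q$, put $v=q_Hv_0$ and $\xi=\|(I-Q)Tv\|^2$. By \eqref{qdef}, it contributes
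\[
 \langle Tv,v\rangle+\overline\omega\xi\qquad\mbox{and}\qquad\|v\|^2+|\omega|^2\xi.
\]
If $\xi=0$, the ratio lies in $\mathbb{D}$. We pair each $v_0$ having $\xi>0$ with its own basis vector of $\ker Q$.
This adds $1=\|v-\omega QTv\|^2$ to the denominator, so the pair has the ratio
\[
 z=\frac{\langle Tv,v\rangle+\overline\omega\xi}{2\|v\|^2-2\re(\omega\langle Tv,v\rangle)+|\omega|^2\|Tv\|^2}.
\]
This expression is invariant under scaling of $v$, so take $\|v\|=1$. With $k$ from \eqref{sector}, put
$f=|k|^2\|Tv\|^2$ and $\omega=k(1+t)$. The Cauchy--Schwarz inequality gives $f\le1$ and
$\xi\le\|Tv\|^2-|\langle Tv,v\rangle|^2=(1-f)\|Tv\|^2$. Therefore
\[
 kz=\frac{f+\beta(1+\overline t)}{2-f+f|t|^2},\qquad\mbox{where }\beta=|k|^2\xi\in[0,f(1-f)].
\]
For $\beta=0$ this number is in $[0,f]$. For $\beta=f(1-f)$ it is the Rayleigh quotient of
\[
 \begin{pmatrix}f&(1-f)\sqrt{f/(2-f)}\\0&0\end{pmatrix}\quad\mbox{at}\quad
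 \begin{pmatrix}\sqrt{2-f}\\ \sqrt f\ \overline t\end{pmatrix},
\]
and so lies in $\mathcal{E}_f$. By convexity $kz\in\mathcal{E}_f$, and \eqref{shadow} gives $z\in\mathcal{C}$. Since
$\widehat\zeta$ is a convex combination of all these ratios, $\widehat\zeta\in\mathcal{C}$.

\medskip
\noindent
{\bf Step 2: a second ellipse.} Put $G=\tr q=\tr q_H$, $S=\|q\|_2^2$ and $D=\|q_H\|_2^2$. Then $|G|^2\le D\le S$
by \eqref{qdef}, and $|G|^2=\widehat\alpha S<S$. Take the inner product of $I=q_H-\omega Hq_H$ with $q_H$, apply
\eqref{sector} to $Qq_H$, and use $TQq_H=Bq=\lambda(q-I)$. After conjugation we obtain
\[
 k\lambda\|q-I\|_2^2=D-G\quad\mbox{for some }k\in\mathbb{K}.
\]
Let $\vartheta=(D-|G|^2)/(S-|G|^2)\in[0,1]$ and $A=GI+\vartheta(q-GI)$. Then $\langle A,q\rangle_2=D$ and
$\langle A,I\rangle_2=G$, so
\[
 k\widehat\zeta=\frac{\langle A,q-I\rangle_2\,\langle q-I,q\rangle_2}{S\,\|q-I\|_2^2}.
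\]
This is a Rayleigh quotient of the rank-one operator $\langle\cdot,q\rangle_2A/S$. Its trace is
$f=\widehat\alpha+\vartheta(1-\widehat\alpha)$, and its squared norm is
\[
 \widehat\alpha+\vartheta^2(1-\widehat\alpha)=f^2+\frac{\widehat\alpha}{1-\widehat\alpha}(1-f)^2\le f^2+3\delta^2,
 \qquad\delta:=1-f.
\]
By \eqref{shadow}, $\widehat\zeta\in\mathcal{E}(f,3\delta^2)$ whenever $\im\widehat\zeta\le0$.

\medskip
\noindent
{\bf Step 3: the cusp.} Let $x,y$ be the coordinates of $\widehat\zeta$. If $y=0$ or $x\ge1/12$, Step 1 already gives
$7y^2\le4x^3$. Suppose that $y>0$ and $x<1/12$. By Step 2,
\[
 \tfrac{11}{12}<\re\widehat\zeta\le\tfrac12\big(1-\delta+\sqrt{(1-\delta)^2+3\delta^2}\big).
\]
The right side is convex in $\delta$ and is below $11/12$ at $\delta=1/11$ and at $\delta=1$. So $\delta<1/11$.
The polar inequality of the ellipse at the focus $f$ reads
$\mu|\widehat\zeta-f|\le\frac32\delta^2+f(x-\delta)$. Squaring it and using $\mu\ge f$ yields
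\[
 y^2\le\frac{3\delta^2}{f}\Big(x-\delta+\frac{3\delta^2}{4f}\Big)
 \le\frac{33}{10}\delta^2\Big(x-\frac{37}{40}\delta\Big)
 \le\frac{33}{10}\cdot\frac{4}{27}\Big(\frac{40}{37}\Big)^2x^3\le\frac47x^3.
\]
Thus $\widehat\zeta\in\mathcal{S}$.
\end{proof}

Let $\ell(z)$ be one of the affine functions $-\im z$, $-\re z$ and $\re z-1$. Each is nonpositive on $\mathbb{D}$.

\begin{lemma}\label{lem-sub}
If $\alpha\in(0,1)$ and $\ell(\zeta)>0$, the equation
\begin{equation}\label{sub}
 \zeta=\lambda-\alpha/g(\lambda)
\end{equation}
has a unique solution with $\ell(\lambda)>0$. It depends continuously on $(\zeta,T)$, and
\begin{equation}\label{subbound}
 \ell(\lambda)\ge\ell(\zeta),\qquad|\lambda-1/g(\lambda)|\le1+2/\ell(\zeta).
\end{equation}
Moreover, $Y:=q/\tr q-I$ satisfies $\tr Y=0$, $\|Y\|_2^2=1/\widehat\alpha(\lambda)-1$ and
\begin{equation}\label{factor}
 \big(\zeta I-(I-P)B\big)(\lambda I-B)^{-1}=\big[(1-\alpha)(I-P)+\zeta g(\lambda)P\big](I+Y_PY).
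\end{equation}
\end{lemma}
\begin{proof}
For $\ell(\lambda)>0$ put $b(\lambda):=\lambda-1/g(\lambda)=\tr(HR_H)/g(\lambda)$. By \eqref{gbar},
$b(\lambda)=\beta h-(\beta-1)\lambda$ with $\beta=\|R_H\|_2^2/|g(\lambda)|^2\ge1$. Hence $\ell(b(\lambda))\le0$. Also
$\|R_H\|_2\ge1/(|\lambda|+1)$, so
\[
 |b(\lambda)|\le\frac{1}{|\lambda-h|\,\|R_H\|_2}\le\frac{|\lambda|+1}{|\lambda-h|}\le1+\frac{2}{\ell(\lambda)}.
\]
Equation \eqref{sub} says that $\lambda$ is fixed by $\Psi(\lambda):=(\zeta-\alpha b(\lambda))/(1-\alpha)$, and
$\ell(\Psi(\lambda))\ge\ell(\zeta)$. Thus $\Psi$ maps the half-plane $\{\ell>\ell(\zeta)/2\}$ holomorphically into a compact
subset of itself. Such a map has exactly one fixed point, by Rouch\'e's theorem after mapping the half-plane onto a disc.
This gives \eqref{subbound}, and continuity follows from uniqueness and compactness. Finally, write $g=g(\lambda)$. Since
$(\lambda I-B)^{-1}=g(I+Y)$ and $(\lambda-\zeta)g=\alpha$, both sides of \eqref{factor} equal
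$(I-P)((1-\alpha)I-\alpha Y)+\zeta gP(I+Y)$.
\end{proof}

Lemmas \ref{lem-key} and \ref{lem-sub} lead to the following resolvent bound.

\begin{proposition}\label{prop}
Let $\zeta\in\mathcal{U}$ and $\alpha_0<3/4$. There is $C$, depending only on $\zeta$ and $\alpha_0$, such that for
deterministic $T,Q$ as above and $\alpha\le\alpha_0$, w.h.p.\ $\|(\zeta I-(I-P)TQ)^{-1}\|\le C$.
\end{proposition}
\begin{proof}
If $\im\zeta<0$, take $\ell(z)=-\im z$ and let $\Gamma$ be the vertical ray going down from $\zeta$. It lies in $\mathcal{U}$
because $\Phi$ decreases in $y\ge0$. If $\zeta$ is real, then $\zeta>1$ or $\zeta\le-3/29$. We then take $\ell(z)=\re z-1$
or $\ell(z)=-\re z$, and let $\Gamma$ be the real ray from $\zeta$ leading away from $[0,1]$. In all cases
$\Gamma\subset\mathcal{U}$ and $\ell\ge\ell(\zeta)>0$ on $\Gamma$. By Lemma \ref{lem-sets}(b), $\dist(\Gamma,\mathcal{S})>0$.

For $\zeta'\in\Gamma$ let $\lambda'$ solve \eqref{sub}. By \eqref{subbound}, $(1-\alpha)\lambda'-\zeta'$ is uniformly bounded.
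As $\|B\|\le1$, we have $q\to I$ uniformly when $|\lambda'|\to\infty$. So $\widehat\alpha(\lambda')>3/4$ outside a bounded part
of $\Gamma$, and on that part $|1/g(\lambda')|\le C_1$. Here $C_1$ depends only on $\zeta$ and $\alpha_0$. Choose $\eta>0$ with
$\eta\le3/4-\alpha_0$ and $C_1\eta<\dist(\Gamma,\mathcal{S})$.

Suppose that $\widehat\alpha(\lambda')=\alpha+\eta$ for some $\zeta'\in\Gamma$. Then $\widehat\zeta(\lambda')\in\mathcal{S}$ by
Lemma \ref{lem-key}, while \eqref{hat} and \eqref{sub} give $|\widehat\zeta(\lambda')-\zeta'|\le C_1\eta$. This is impossible.
By continuity, $\widehat\alpha>\alpha+\eta$ along all of $\Gamma$. At $\zeta'=\zeta$ we get
\[
 \frac{\alpha}{1-\alpha}\|Y\|_2^2=\frac{\alpha(1-\widehat\alpha)}{\widehat\alpha(1-\alpha)}\le\frac{\alpha}{\widehat\alpha}\le1-\eta.
\]
By \eqref{qdef} and \eqref{subbound}, $\|(\lambda I-B)^{-1}\|$, $|1/g(\lambda)|$ and $\|Y\|$ are uniformly bounded.
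Lemma \ref{lem-free} and \eqref{factor} now give the result.
\end{proof}

\section{Convergence analysis of ADMM3d}\label{sec4}

\subsection{Convergence for $\tau\le13/8$}

\begin{theorem}\label{thm-main}
Let $\tau\in(0,13/8]$, $\alpha_0<3/4$ and $\kappa,\varepsilon>0$. There are $C>0$ and $\rho\in(0,1)$, depending only on $\tau$,
$\alpha_0$ and $\kappa$, such that under Assumption \ref{ass} with $m\le\alpha_0n$ the following statements hold w.h.p.
\begin{description}
\item[(a)] Every eigenvalue of $\M$ of modulus at least one lies within $\varepsilon$ of $1$.
\item[(b)] If $(u^*,z^*)$ is $\kappa$-regular, then $\|\M^k-\Pi\|\le C\rho^k$ for all $k\ge0$.
\item[(c)] If $(u^*,z^*)$ is $\kappa$-regular and flat, then ADMM3d, started sufficiently close to it, converges to a KKT
point, and $\|e^k-e^\infty\|\le C\rho^k\|e^0\|$. If in addition the three proximal mappings are affine, this holds for every
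starting point.
\end{description}
\end{theorem}
\begin{proof}
Fix $w\ne1$ with $|w|\le1$. By Lemma \ref{lem-red}, Lemma \ref{lem-sets}(a) and Proposition \ref{prop}, there is a deterministic
$C_w$ such that w.h.p.\ $\|(I-w\M)^{-1}\|\le C_w$. The case $w=0$ is trivial. Since $\|\M\|$ is bounded, the bound $2C_w$ then holds
on a disc about $w$ of deterministic radius. Finitely many such discs cover the compact set
$\{|w|\le1,\ |1-w|\ge\varepsilon|w|\}$. This proves (a).

For (b), put $\M_0=\M-\Pi$. For $w\ne1$,
\[
 (I-w\M_0)^{-1}=\Pi+(I-\Pi)(I-w\M)^{-1},
\]
and at $w=1$ the left side is bounded by Lemma \ref{lem-one}. The covering argument now applies to $\M_0$ on the whole closed
unit disc. It bounds $(I-w\M_0)^{-1}$ on a disc $|w|\le1/\rho$ with $\rho<1$. Cauchy's estimate gives $\|\M_0^k\|\le C\rho^k$,
and $\M_0^k=\M^k-\Pi$ for $k\ge1$.

For (c), let $\mathcal{F}$ be the iteration map in error coordinates. By flatness it fixes the points of $\N$ near $0$. For any
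$\theta>0$ we have $\|D\mathcal{F}-\M\|\le\theta$ near $0$. So for small $e$,
\begin{equation}\label{local}
 \|\mathcal{F}(e)-\Pi e-\M(I-\Pi)e\|\le\theta\|(I-\Pi)e\|.
\end{equation}
On $\ran(I-\Pi)$ define $|v|:=\sup_{k\ge0}\rho^{-k}\|\M^kv\|$. Then $\|v\|\le|v|\le C\|v\|$ and $|\M v|\le\rho|v|$. Put
$\rho'=(1+\rho)/2$. If $\theta$ is small in terms of $C$ and $\rho$, then \eqref{local} gives
\[
 |(I-\Pi)e^{k+1}|\le\rho'|(I-\Pi)e^k|,\qquad\|\Pi e^{k+1}-\Pi e^k\|\le|(I-\Pi)e^k|.
\]
By induction, $\|e^k\|$ is at most a constant times $\|e^0\|$. Thus for small $e^0$ the iterates stay where \eqref{local} holds,
and they converge at rate $\rho'$ to a small element of $\N$. This is a KKT point. Enlarging $C$ and $\rho$ proves the first claim
of (c). If the proximal mappings are affine, then $\mathcal{F}=\M$ and (b) applies to every $e^0$.
\end{proof}

\begin{remark}
(a) Regularity is necessary for the estimate in Theorem \ref{thm-main}(b). That estimate gives
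$\dist(e,\N)\le C(1-\rho)^{-1}\|(I-\M)e\|$, and \eqref{Qbound} then yields regularity with a constant depending only on $C$, $\rho$
and $\tau$. The penalty $\sigma$ enters $C$ and $\rho$ only through $\kappa$.

\noindent
(b) The randomness cannot be dropped. Direct sums of the example in \cite{CHYY16} have three orthogonal projections as Jacobians,
have $m/n=1/3$, are uniformly regular, and diverge for $\tau=1$.
\end{remark}

\subsection{Restrictions on $\tau$ and $m/n$ are needed}

The next theorem shows that Theorem \ref{thm-main}(b) fails for large step-sizes and for large subspaces. It concerns amplification
of errors as $n\to\infty$, and does not assert divergence for a fixed $n$.

\begin{theorem}\label{thm-neg}
For every $\tau\in(0,2)$ there are $\alpha\in(0,1)$, $\kappa>0$, $\varrho>1$ and a sequence of convex quadratic problems with
$n\to\infty$ that satisfy Assumption \ref{ass} with $m=\alpha n$, are $\kappa$-regular w.h.p., and have
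\[
 \sup_{k\ge0}\varrho^{-k}\|\M^k\|\to\infty\quad\mbox{in probability}.
\]
If $\tau>7/4$, one can take $\alpha<1/2$.
\end{theorem}
\begin{proof}
We first find real orthogonal projections $Q,Q'$ of some order $n_0$ and a point $\lambda_0$ such that, for $B=Q'Q$,
\begin{equation}\label{seed}
 \widehat\alpha(\lambda_0)<\tr Q,\qquad\widehat\zeta(\lambda_0)=\zeta(w)\ \mbox{ for some }0<|w|<1.
\end{equation}

If $\tau>7/4$, let $Q,Q'$ project onto two lines in $\mathbb{R}^2$ whose angle has squared cosine $1/6$. Take $\lambda_0=-1/6$ and
$\ell(z)=-\re z$. Then $\tr q=3/4$ and $\|q\|_2^2=5/4$, so $\widehat\alpha=9/20<\tr Q$ and $\widehat\zeta=-1/15$. For $w\in(-1,0)$,
$\zeta(w)$ is negative and takes all values below $-(2-\tau)/(2+\tau)$. These include $-1/15$, so \eqref{seed} holds.

For general $\tau$, take two lines at angle $\pi/4$, and extend both projections by the identity on $n_0-2$ further coordinates. Take
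$\lambda_0=-\ii/2$ and $\ell(z)=-\im z$. The matrix $(1-\omega)q-I$ is supported on the first two coordinates, and one of its diagonal
entries in a basis adapted to $Q$ is $-\omega=-2\ii$. Hence $\widehat\alpha\le1-4/n_0+O(n_0^{-2})$, whereas $\tr Q=1-1/n_0$. The
contributions listed in Step 1 of Lemma \ref{lem-key} give $\widehat\zeta=1+\nu/n_0+O(n_0^{-2})$ with $\im\nu<0$. So for large $n_0$,
$o=1/(1-\widehat\zeta)$ satisfies $\im o<0$ and $\re o<(2+\tau)/4+\tau(\im o)^2$. Then \eqref{parab} has a solution with $a,b>0$,
which gives \eqref{seed} with $\im w>0$.

In either case, choose a rational $\alpha\in(\widehat\alpha(\lambda_0),\tr Q)$ close to $\widehat\alpha(\lambda_0)$. Then
$\lambda_0-\alpha/g(\lambda_0)=\zeta(w_0)$ with $|w_0|<1$, and $\ell(\zeta(tw_0))>0$ for $0<t\le1$. Put
\[
 J_1=I-Q,\qquad J_3=\epsilon I+(1-2\epsilon)(I-Q'),
\]
repeat these matrices along the diagonal to order $n$, and put $J_2=P$. They arise from \eqref{prob} with $c=0$, $F_1$ and $F_2$ the
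indicators of $\ran J_1$ and $\ran P$, and $F_3(u)=\frac\sigma2\langle u,(J_3^{-1}-I)u\rangle$. For fixed $\epsilon\in(0,1/2)$, the form
$\mathcal{Q}$ is uniformly positive definite w.h.p., by Lemma \ref{lem-angle} and $\tr J_1+\alpha<1$.

Solve \eqref{sub} with $\zeta=\zeta(tw_0)$ and $T=T_3(tw_0)$. The solution does not depend on $n$. As $t\to0$ we have $\widehat\alpha\to1$.
At $t=1$ and $\epsilon=0$ the solution is $\lambda_0$, so $\widehat\alpha<\alpha$ at $t=1$ for small $\epsilon>0$. Fix such an $\epsilon$.
Then $\widehat\alpha=\alpha$ at some $w_*=tw_0$, and there $\|Y_P\|_2\|Y\|_2=1$.

By asymptotic freeness \cite{MS17}, the powers of $V:=-Y_PY$ are asymptotically orthonormal for $\langle\cdot,\cdot\rangle_2$. The identity
$(I-V)\sum_{j<l}V^j=I-V^l$ therefore gives $\|(I-V)^{-1}\|\ge\sqrt{l/2}-o(1)$ in probability for every $l$. By \eqref{factor} and
Lemma \ref{lem-red}, $\|(I-w_*\M)^{-1}\|\to\infty$ in probability. The Neumann series now proves the claim for any $\varrho\in(1,1/|w_*|)$.
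\end{proof}

\section{Applications to doubly nonnegative SDPs}\label{sec5}

Let $\mathbb{S}^d$ be the space of real symmetric matrices of order $d$ with the Frobenius inner product, so that $n=d(d+1)/2$. Given
$\mathcal{A}:\mathbb{S}^d\to\mathbb{R}^m$, $b\in\mathbb{R}^m$ and $C_0,L\in\mathbb{S}^d$, consider
\begin{equation}\label{dnn}
 \min\{\langle C_0,X\rangle\mid\mathcal{A}X=b,\ X\succeq0,\ X\ge L\},
\end{equation}
where $\ge$ is entrywise. Up to sign, its dual is
\begin{equation}\label{ddnn}
 \min\{-\langle L,Z\rangle-\langle b,y\rangle\mid Z+\mathcal{A}^*y+S=C_0,\ Z\ge0,\ S\succeq0\}.
\end{equation}
This is \eqref{prob} with $u=(Z,\mathcal{A}^*y,S)$ and multiplier $X$. We prescribe a solution and then draw the constraints.

\begin{assumption}\label{assB}
(a) The matrices $L,X^*,Z^*,S^*$ and the penalty $\sigma$ are deterministic. We have $X^*,S^*\succeq0$, $X^*S^*=0$ and $X^*+S^*\succ0$.
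Also $X^*-L\ge0$ and $Z^*\ge0$, and in each entry exactly one of these two matrices is positive.

\noindent
(b) In an orthonormal basis, $\mathcal{A}$ has independent standard Gaussian entries. The data are $b=\mathcal{A}X^*$ and
$C_0=Z^*+\mathcal{A}^*y^*+S^*$ for some $y^*$.
\end{assumption}

Let $\Omega$ be the subspace of matrices supported on the positive entries of $Z^*$. Let $\mathcal{V}$ consist of the matrices whose range
lies in $\ran S^*$. Let $\mathcal{W}\supset\mathcal{V}$ be the orthogonal complement of the matrices whose range lies in $\ran X^*$. We write
$P_\Omega,P_{\mathcal V},P_{\mathcal W}$ for the orthogonal projections onto these subspaces.

\subsection{Convergence of ADMM3d}

\begin{theorem}\label{thm-dnn}
Let $\tau\in(0,13/8]$, $\alpha_0<3/4$ and $\gamma\in(0,1)$. Suppose that Assumption \ref{assB} holds with $1\le m\le\alpha_0n$, and that the
ratio of any positive eigenvalue of $X^*$ to any positive eigenvalue of $\sigma S^*$ lies in $[\gamma,1/\gamma]$. Suppose also that each of the
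operators $\mathcal{D}=P_\Omega+P_{\mathcal V}$ and $\mathcal{D}=P_\Omega+P_{\mathcal W}$ satisfies one of the following conditions:
\begin{description}
\item[(i)] $\mathcal{D}$ has at most $m-\gamma n$ eigenvalues in $[0,\gamma)$;
\item[(ii)] $\mathcal{D}$ has no eigenvalue in $(0,\gamma)$, and $\dim\ker\mathcal{D}\ge m+\gamma n$.
\end{description}
Then w.h.p.\ ADMM3d for \eqref{ddnn}, in any fixed order of the blocks and started sufficiently close to $(Z^*,y^*,S^*,X^*)$, converges to a
primal-dual solution with $\|e^k-e^\infty\|\le C\rho^k\|e^0\|$. The constants $C$ and $\rho<1$ depend only on $\tau$, $\alpha_0$ and $\gamma$.

If $m\ge d\,{\rm rank}(X^*)+\gamma n$, both operators satisfy (i), whatever the eigenvectors of $X^*$ and the support of $Z^*$.
\end{theorem}
\begin{proof}
By strict complementarity, the proximal mappings are smooth near the relevant points. The $Z$-block has Jacobian $P_\Omega$, and the $y$-block
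has the uniformly random Jacobian $P$ projecting onto $\ran\mathcal{A}^*$. The Jacobian of the $S$-block is the derivative of the projection onto
the semidefinite cone at $S^*-X^*/\sigma$. By the divided-difference formula \cite{SS02}, it is the identity on $\mathcal{V}$ and zero on
$\mathcal{W}^\perp$. Its other eigenvalues are $s/(s+x/\sigma)$, where $s$ and $x$ are positive eigenvalues of $S^*$ and $X^*$. They lie in
$[\gamma/2,1-\gamma/2]$. So Assumption \ref{ass} holds.

The space $\N$ consists of the perturbations with
\begin{gather*}
 \delta Z\in\Omega,\qquad\delta S\in\mathcal{V},\qquad\delta Z+\mathcal{A}^*\delta y+\delta S=0,\\
 \delta X\in\Omega^\perp\cap\mathcal{W}^\perp,\qquad\mathcal{A}\,\delta X=0.
\end{gather*}
Small perturbations of this kind preserve feasibility and complementarity. Hence the point is flat.

Up to factors depending on $\gamma$, the form $\mathcal{Q}(e)$ equals
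\[
 \dist(e_1,\Omega)^2+\dist(e_2,\ran P)^2+\dist(e_3,\mathcal{V})^2+\Big\|\sum_ie_i\Big\|^2
 +\langle e_0,(P_\Omega+P+P_{\mathcal W})e_0\rangle.
\]
The sum map $\Sigma:\Omega\times\ran P\times\mathcal{V}\to\mathbb{S}^d$ has $\Sigma\Sigma^*=P_\Omega+P+P_{\mathcal V}$. So regularity follows once
the nonzero eigenvalues of $\mathcal{D}+P$ are bounded below in terms of $\gamma$, for both choices of $\mathcal{D}$.

In case (i), let $E$ be the spectral subspace of $\mathcal{D}$ for $[0,\gamma)$, and apply Lemma \ref{lem-angle} to $E$ and $\ker P$. For
$v=v_1+v_2\in E\oplus E^\perp$ we get $\|Pv\|\ge\theta\|v_1\|-\|v_2\|$ and $\langle v,\mathcal{D}v\rangle\ge\gamma\|v_2\|^2$. Thus $\mathcal{D}+P$
is uniformly positive definite. In case (ii), Lemma \ref{lem-angle} applied to $\ran\mathcal{D}$ and $\ran P$ shows that the nonzero eigenvalues of
$P_{\ran\mathcal{D}}+P$ are at least $\theta^2$. Those of $\mathcal{D}+P$ are then at least $\gamma\theta^2$. Theorem \ref{thm-main}(c) now applies.

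Finally, both operators dominate $P_{\mathcal V}$, and $\dim\mathcal{V}^\perp\le d\,{\rm rank}(X^*)$. This proves the last claim.
\end{proof}

\subsection{The inexact two-block method needs only one sweep}

Algorithm 5.1 of \cite{SP15} treats $(Z,y)$ as one block and adds the term $\frac\varepsilon2\|Z-Z^k\|^2$. With the absolute criterion (C1), it
alternates between $Z$ and $y$, starting from $y^k$, until two consecutive inner iterates $y',y''$ satisfy
$\sigma\|\mathcal{A}^*(y''-y')\|\le\mu_{k+1}$. The tolerance used there is $\mu_k=\min(0.1,k^{-1.001})$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm-dnn}, there is $\varepsilon_0>0$, depending only on $\tau$, $\alpha_0$ and $\gamma$, such that the following
holds w.h.p. If $0\le\varepsilon\le\varepsilon_0\sigma$ and this algorithm is started sufficiently close to $(Z^*,y^*,S^*,X^*)$, then it accepts the
first sweep at every iteration and converges linearly.
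\end{corollary}
\begin{proof}
The map that makes one sweep fixes every KKT point. Its derivative is \eqref{lin} with $e_1^+=P_\Omega(e_1-p_0/(1+\varepsilon/\sigma))$, which differs
from $\M$ by $O(\varepsilon/\sigma)$. For small $\varepsilon_0$ it satisfies \eqref{local} with the required $\theta$, so its iterates converge as in
Theorem \ref{thm-main}(c). Along them, $\sigma\|\mathcal{A}^*(y^{k+1}-y^k)\|\le2\sigma C\rho^k\|e^0\|$. For small $e^0$ this is at most $\mu_{k+1}$ for
all $k$. By induction, the algorithm generates exactly these iterates.
\end{proof}

\section{Conclusion}\label{sec6}

We proved that one random linear block of dimension at most $\alpha_0n$, with $\alpha_0<3/4$, makes ADMM3d locally linearly convergent with high probability
for $\tau\le13/8$. This holds at uniformly regular, flat KKT points where the proximal mappings are smooth and one other block is polyhedral. The two
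deterministic blocks may be in any relative position, which allows the result to cover DNNSDPs with $\tau=1.618$. The neighborhood of convergence depends on
the instance, and the solution is prescribed before the constraints are drawn. We have not treated global convergence for nonquadratic problems, structured
equality constraints, or the four-block sweep for problems with inequality constraints. The exact limits on $\tau$ and $m/n$ also remain to be determined.

\end{document}
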